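# Freeze First, Verify Later: The Warm-up Bound Without Water-Level Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2026) explain dimensional collapse in VQ-VAEs through a linear model, the RD-AE flow. Their main theorem bounds the number of surviving modes and the final reconstruction loss in terms of the length of an unquantized warm-up. Its proof follows the water level and the active set through training and then identifies the limit. We give a shorter proof that needs none of this. Both bounds hold at every point of a fixed box of weights, by the rate constraint and the AM–GM inequality. The flow stays in the box because the trajectory obtained by freezing the weak modes by hand already solves the full equations. The argument gives both bounds at every time after the warm-up, as well as at convergence.

## 1 Introduction

Vector-quantized autoencoders (VQ-VAEs; van den Oord et al., 2017) often end training with latents that span a handful of the hundreds of available dimensions (Zhang et al., 2025). To study this, Zhao et al. (2026) take a linear autoencoder and put the optimal rate-$R$ Gaussian channel in place of its quantizer. This channel discards every mode whose latent variance is at or below a threshold, the *water level*. Their Theorem 1 says that if the channel is switched on after a warm-up, then at most an explicit number $m^{\mathrm{wu}}$ of modes survive, and the loss has a corresponding floor.

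The water level depends on the weights and moves with them, and the formula for a mode's velocity changes when it crosses that level. It is natural to track these changes, but the theorem does not require it. We instead fix a box in which the weights of the first $m^{\mathrm{wu}}$ modes may grow and the others keep their values from the end of the warm-up. Both conclusions are algebraic facts about this box, so it is enough to show that training stays inside it.

**Contributions.**

- We prove Theorem 1 of Zhao et al. (2026) in full from the definition of the model. The only tools are AM–GM and the basic existence and uniqueness theorem for ODEs.
- The same proof shows that the flow is well posed, gives the bounds at all times, and needs no ordering of the data variances.

**Prior work.** The only earlier proof we know is the original one (Zhao et al., 2026, Appendices A.3–A.6). The model and the theorem are theirs. So is the underlying mechanism: at commitment weight $\beta=1$ the encoder and decoder remain equal, and discarded modes stop moving. The solution of the warm-up phase is due to Saxe et al. (2014). Our use of AM–GM is the classical argument for optimal bit allocation (Gersho and Gray, 1992, Ch. 8), a problem going back to Huang and Schultheiss (1963). Writing a water level as a maximum over subsets is also a known device. On a logarithmic scale it is the threshold bound used in simplex projection (Condat, 2016), and Becker et al. (2026) use a variant in committee voting.

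## 2 Background

**Linear autoencoder.** Let $x\sim\mathcal N(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2))$ with every $\sigma_j^2>0$. The encoder is $W_1=\operatorname{diag}(u_j)$ and the decoder is $W_2=\operatorname{diag}(v_j)$. With no quantizer, gradient flow on $\mathbb E\|x-W_2W_1x\|^2$ reads

$$
\dot u_j=2\sigma_j^2v_j(1-u_jv_j),\qquad \dot v_j=2\sigma_j^2u_j(1-u_jv_j). \tag{1}
$$

As in Zhao et al. (2026, Sections 2 and 3.3), training starts from $u_j=v_j=\varepsilon\in(0,1)$. The solution is

$$
u_j(t)=v_j(t)=\sqrt{g_j(t)},\qquad g_j(t)=\Bigl(1+\tfrac{1-\varepsilon^2}{\varepsilon^2}e^{-4\sigma_j^2t}\Bigr)^{-1}\in(0,1), \tag{2}
$$

as one checks from $g_j(0)=\varepsilon^2$ and $\dot g_j=4\sigma_j^2g_j(1-g_j)$.

**Existence and uniqueness.** We use the Picard–Lindelöf theorem in the following form (Teschl, 2012, Ch. 2). A locally Lipschitz vector field on an open set $\Omega\subseteq\mathbb R^n$ has a unique maximal solution from each initial point. If the forward orbit lies in a compact subset of $\Omega$, then the solution exists for all later times.

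## 3 A static account of collapse

Section 3.1 recalls the RD-AE model. Section 3.2 states the theorem, introduces the box, and compares the two proofs.

### 3.1 Setup

**The channel.** Fix a rate $R>0$. For $u\in(0,\infty)^d$, the latent $z_j=u_jx_j$ has variance $\lambda_j=\sigma_j^2u_j^2$. The water level $D^\star=D^\star(u)>0$ is defined by

$$
\sum_{j=1}^d\tfrac12\log_2^+(\lambda_j/D^\star)=R. \tag{3}
$$

There is exactly one solution, since the left side decreases continuously and strictly from $\infty$ to $0$ on $(0,\max_j\lambda_j]$ and vanishes afterwards. Put

$$
D_j=\min(\lambda_j,D^\star),\qquad c_j=1-D_j/\lambda_j\in[0,1). \tag{4}
$$

Mode $j$ is *active* if $\lambda_j>D^\star$, or equivalently if $c_j>0$. The channel outputs $z_{q,j}=c_jz_j+\xi_j$, where $\xi_j\sim\mathcal N(0,c_jD^\star)$ is independent of $x$. The reconstruction loss is therefore

$$
\mathcal L_{\mathrm{rec}}(u,v)=\mathbb E\|x-W_2z_q\|^2=\sum_{j=1}^d\bigl[\sigma_j^2(1-c_ju_jv_j)^2+v_j^2c_jD^\star\bigr]. \tag{5}
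$$

**The flow.** The diagonal RD-AE flow with $\beta=1$ is the system

$$
\dot u_j=2\sigma_j^2v_j(1-c_ju_jv_j)-\frac{2D_j}{u_j},\qquad \dot v_j=2\sigma_j^2c_ju_j(1-u_jv_j), \tag{6}
$$

with $c_j$ and $D_j$ evaluated at the current $u$. *AE Warm-up* follows (1) until a time $T_{\mathrm{wu}}\ge0$ and follows (6) from then on.

### 3.2 The bound after AE Warm-up

**Theorem 1.** *Define*

$$
m^{\mathrm{wu}}=\max\Bigl\{m\in\{1,\dots,d\}:\ R>\tfrac12\sum_{i=1}^{m-1}\log_2\frac{\sigma_i^2g_i(T_{\mathrm{wu}})}{\sigma_m^2g_m(T_{\mathrm{wu}})}\Bigr\}. \tag{7}
$$

*Started from the warm-up state, the flow (6) has a unique solution on $[T_{\mathrm{wu}},\infty)$, and this solution converges. At every time $t\ge T_{\mathrm{wu}}$, and at convergence, at most $m^{\mathrm{wu}}$ modes are active and*

$$
\mathcal L_{\mathrm{rec}}\ \ge\ m^{\mathrm{wu}}\,\delta_{m^{\mathrm{wu}}}(R)+\sum_{j>m^{\mathrm{wu}}}\sigma_j^2,\qquad \delta_m(R)=\Bigl(\prod_{i=1}^m\sigma_i^2\Bigr)^{1/m}2^{-2R/m}. \tag{8}
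$$

The maximum in (7) exists because $m=1$ qualifies. The theorem of Zhao et al. is the assertion at convergence, under the assumption $\sigma_1^2>\dots>\sigma_d^2$.

**Proof sketch.** Write $m=m^{\mathrm{wu}}$ and $g_j=g_j(T_{\mathrm{wu}})$, and consider the box of encoders

$$
B=\prod_{j\le m}\bigl[\sqrt{g_j},\,1\bigr]\times\prod_{j>m}\bigl\{\sqrt{g_j}\bigr\}. \tag{9}
$$

The choice of $m$ makes every mode $j>m$ inactive throughout $B$. Mode $j$ costs at least $\sigma_j^2(1-c_j)$, and the rate fixes the product of the factors $1-c_j$, so AM–GM gives (8) throughout $B$. Finally, we hold the modes $j>m$ fixed and let the others evolve with $u=v$. The resulting curve stays in $B$ and solves (6), so it is the true trajectory. Appendix A gives the complete proof.

**Comparison with the original proof.** Both proofs use the warm-up solution (2), the cancellation in (6) at $u=v$, and ODE uniqueness, which is implicit in the original. The remaining steps change as follows.

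| Step in Zhao et al. (2026) | Here |
|---|---|
| Order the latent variances at the switch and determine the active set | Rearrange the inequality in (7) |
| Differentiate (3) to get an ODE for $D^\star$ between crossings | Use the static formula (11) |
| Show that the flow preserves the ordering, so the active set stays a prefix | Not needed |
| Show that surviving modes reach $u_jv_j=1$ and compute the final loss | Not needed |
| Compare two rate allocations through the optimality of water-filling | Complete a square and apply AM–GM |

## 4 Discussion and Limitations

The warm-up enters the proof only through $u_j=v_j=\sqrt{g_j}\in(0,1)$. Theorem 1 therefore applies to any balanced diagonal checkpoint with entries in $(0,1)$, with its squared entries in place of the $g_j$.

**Scope and future work.** Like the original theorem, ours concerns diagonal weights and $\beta=1$. The proof does not determine which of the first $m^{\mathrm{wu}}$ modes survive. For other values of $\beta$ the two bounds still hold on $B$, but the flow need not stay there. Extending the argument to those values, or to dense weights, would require a different invariant region.

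## References

P. Becker, M. Greger, and D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.

L. Condat. Fast projection onto the simplex and the $\ell_1$ ball. *Mathematical Programming*, 158:575–585, 2016.

A. Gersho and R. M. Gray. *Vector Quantization and Signal Compression*. Kluwer, 1992.

J. J. Y. Huang and P. M. Schultheiss. Block quantization of correlated Gaussian random variables. *IEEE Transactions on Communications Systems*, 11(3):289–296, 1963.

A. M. Saxe, J. L. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In *ICLR*, 2014.

G. Teschl. *Ordinary Differential Equations and Dynamical Systems*. American Mathematical Society, 2012.

A. van den Oord, O. Vinyals, and K. Kavukcuoglu. Neural discrete representation learning. In *NeurIPS*, 2017.

J. Zhang, Y. Shen, G. Chen, L. Song, and E. P. Xing. Dimensional collapse in VQVAEs: Evidence and remedies. In *NeurIPS*, 2025.

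X. Zhao, N. Karagodin, H. Hassani, S. Hersek, P. P. Liang, and Y. Polyanskiy. Continuous first, discrete later: VQ-VAEs without dimensional collapse. arXiv:2605.06870, 2026.

## A Proof of Theorem 1

Keep $m=m^{\mathrm{wu}}$, $g_j=g_j(T_{\mathrm{wu}})$, and the box $B$ of (9).

**The rate constraint as a product.** Exponentiating (3) gives

$$
\prod_{j=1}^d\max(1,\lambda_j/D^\star)=2^{2R},\qquad\text{that is,}\qquad\prod_{j=1}^d(1-c_j)=2^{-2R}. \tag{10}
$$

Hence $\prod_{i\in S}(\lambda_i/D^\star)\le2^{2R}$ for every set $S$ of modes. Equality holds for the active set, which is nonempty because $R>0$. Thus

$$
D^\star=\max_{S\ne\emptyset}\Bigl(2^{-2R}\prod_{i\in S}\lambda_i\Bigr)^{1/|S|}. \tag{11}
$$

As a finite maximum of smooth functions, $D^\star$ is locally Lipschitz in $u\in(0,\infty)^d$. So $D_j$, $c_j$, the loss (5), and the vector field (6) are locally Lipschitz on $(0,\infty)^d\times\mathbb R^d$.

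**The mode bound holds on the box.** Let $u\in B$ and $j>m$. The index $j$ fails the test in (7), which rearranges to the first inequality below. The second follows from $u\in B$, and the third from (11):

$$
\lambda_j=\sigma_j^2g_j\ \le\ \Bigl(2^{-2R}\prod_{i\le j}\sigma_i^2g_i\Bigr)^{1/j}\ \le\ \Bigl(2^{-2R}\prod_{i\le j}\lambda_i\Bigr)^{1/j}\ \le\ D^\star .
$$

Therefore

$$
c_j(u)=0\qquad\text{for all }u\in B\text{ and }j>m, \tag{12}
$$

and at most $m$ modes are active.

**The loss bound holds on the box.** By (4), $c_jD^\star=c_jD_j=c_j(1-c_j)\sigma_j^2u_j^2$. Substituting this into (5) gives

$$
\mathcal L_{\mathrm{rec}}(u,v)=\sum_{j=1}^d\sigma_j^2\bigl[(1-c_j)+c_j(1-u_jv_j)^2\bigr].
$$

For $u\in B$, equations (10) and (12) give $\prod_{j\le m}(1-c_j)=2^{-2R}$. Dropping the squares and applying AM–GM, we get, for every $v$,

$$
\mathcal L_{\mathrm{rec}}(u,v)\ \ge\ \sum_{j\le m}\sigma_j^2(1-c_j)+\sum_{j>m}\sigma_j^2\ \ge\ m\Bigl(2^{-2R}\prod_{j\le m}\sigma_j^2\Bigr)^{1/m}+\sum_{j>m}\sigma_j^2 .
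$$

This is (8).

**The flow stays in the box.** Since $D_j/u_j=(1-c_j)\sigma_j^2u_j$, at a point $u=v=a$ both right-hand sides in (6) equal

$$
f_j(a)=2\sigma_j^2\,c_j(a)\,a_j(1-a_j^2).
$$

Let $a(t)$, $t\ge T_{\mathrm{wu}}$, be the maximal solution in $(0,\infty)^d$ of the frozen system

$$
\dot a_j=f_j(a)\quad(j\le m),\qquad \dot a_j=0\quad(j>m),\qquad a_j(T_{\mathrm{wu}})=\sqrt{g_j}.
$$

For $j\le m$, the quantity $y=1-a_j^2$ starts positive and satisfies the homogeneous linear equation $\dot y=-4\sigma_j^2c_ja_j^2\,y$, so it remains positive. Hence $a_j<1$ and $\dot a_j\ge0$. It follows that $a(t)$ stays in the compact box $B$, exists for all $t\ge T_{\mathrm{wu}}$, and converges monotonically to a point of $B$.

By (12), $f_j(a(t))=0=\dot a_j(t)$ for $j>m$. Thus $u=v=a(t)$ solves (6) in every coordinate. It starts at the warm-up state (2), so by uniqueness it is the RD-AE trajectory.

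The encoder therefore lies in $B$ at every time and in the limit, and both bounds hold there. By continuity, the limiting loss $\mathcal L_{\mathrm{rec}}^\infty$ equals the loss at the limit point. $\blacksquare$
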